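# Exact asymptotics of the minimum mean squared error parameter for total variation denoising in the smooth parts of an image

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the minimum risk parameter of isotropic total variation denoising, for $N$ pixels of a fixed image $f$ with independent Gaussian noise of variance $\sigma^2$. The squared error is integrated against a weight $\varphi$, supported where $f$ is $C^3$, has no critical points, and has level lines of curvature $\kappa\neq0$. For $N\to\infty$ we prove that
$$\lambda^*\sim\left(\frac{\alpha\int\varphi|\nabla f|}{6\int\varphi\kappa^2}\right)^{3/7}\left(\frac{\sigma^2}{N}\right)^{2/7},$$
where $\alpha>0$ is a universal constant, defined by a limit. The result follows from an exact first order formula for the risk. The main step shows that an elastic string in a Brownian potential forgets how the potential is smoothed at the smallest scale.

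**Keywords:** Noise reduction, total variation, risk, smoothing parameter, random interface, asymptotic.

**AMS(MOS) Classification:** 62G08, 62G20, 94A08, 60K37, 49Q20.

## 1 Introduction

A denoising method depends on a smoothing parameter, and the ideal value minimizes the expected squared error, or risk. Jansen and Bultheel [15] asked how this value behaves when one fixed signal is sampled ever more finely. For wavelet soft thresholding of a piecewise polynomial they obtained the equivalent $\sigma\sqrt{2\log N}$, by adding up the contributions of independent coefficients. For images, soft thresholding is a decoupled substitute [6] for the total variation method of Rudin, Osher and Fatemi [18]. This paper takes up their question for that method.

Divide $\Omega=(0,1)^2$ into $N=n^2$ square pixels with centers $x_i$. We observe
$$y_i=f(x_i)+\eta_i,$$
where the $\eta_i$ are independent $\mathcal N(0,\sigma^2)$ variables. We regard $y$ and $\eta$ as functions that are constant on pixels. The output $u_\lambda$ minimizes
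$$\tfrac12\int_\Omega(u-y)^2+\lambda\int_\Omega|Du| \tag{1}$$
over all functions of bounded variation. For a weight $\varphi$ as in the abstract, and $N^{-1/2+\delta}\le\lambda\le N^{-1/4}$, we prove that
$$\mathrm E\int\varphi\,(u_\lambda-f)^2\sim\lambda^2\int\varphi\kappa^2+\alpha\left(\frac{\sigma^4}{N^2\lambda}\right)^{1/3}\int\varphi|\nabla f|. \tag{2}$$
We then deduce the equivalent of the minimizer over all $\lambda>0$. Away from the support of $\varphi$ the image need only be bounded, so it may have edges there.

Risk bounds for total variation on the pixel grid appear in [14, 8, 19]. They give orders of magnitude rather than equivalents. The geometry of (1) under deterministic noise is studied in [7]. The level lines of $u_\lambda$ are interfaces of a random field Ising model [12]. For a linearized interface of length $T$, Otto, Palmieri and Wagner [17] prove tightness, and show that the minimal energy is equivalent to a constant times $T\log T$; see also [11]. The risk, however, is the *increment* of the energy per unit length over one scale, which that leading term does not determine. The convergence of this increment is the main new ingredient.

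Section 2 contains the definitions. Section 3 collects estimates for a model of one level line, and Section 4 proves that its energy increments converge. Section 5 returns to curved level lines and pixel noise.

## 2 Mean square error and risk function

### 2.1 Definitions

The weighted squared error is $R(\lambda)=\int\varphi(u_\lambda-f)^2$, and the risk is $\mathrm ER(\lambda)$. We write $\nu=\nabla f/|\nabla f|$ and $\kappa=\operatorname{div}\nu$.

**Assumption A.** *The image $f$ is bounded. The weight $\varphi\ge0$ is continuous, not identically zero, and compactly supported in an open set $U$ with $\bar U\subset\Omega$. Near $\bar U$, $f$ is $C^3$ and $\nabla f\ne0$. There are $C,c>0$ such that $\{x\in U:\nu(x)\in\Theta\}$ has area at most $C|\Theta|^c$ for every Borel set $\Theta$ of directions.*

The last condition prevents the level lines from following the pixel grid. It holds whenever $\kappa\neq0$ on $\bar U$, since the angle of $\nu$ then has no critical points.

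We use two standard properties of (1), see [5, 2, 16].

**(P1)** For each $t$, the set $A_t=\{u_\lambda>t\}$ minimizes $\lambda\operatorname{Per}(A;\Omega)+\int_A(t-y)$. Its boundary in $\Omega$ consists of disjoint $C^{1,1}$ curves, with curvature at most $\|t-y\|_\infty/\lambda$.

**(P2)** There is a field $\zeta$ with $|\zeta|\le1$ and $u_\lambda-y=\lambda\operatorname{div}\zeta$. For smooth, compactly supported $\chi\ge0$ and nondecreasing Lipschitz $F$,
$$\int\chi|DF(u_\lambda)|=-\int F(u_\lambda)\operatorname{div}(\chi\zeta).$$
For any other field bounded by one with divergence in $L^2$, this holds with "$\ge$".

For Gaussian processes we use Dudley's entropy bound, Gaussian concentration, the Cameron–Martin formula, and the Poincaré inequality
$$\|F-\mathrm EF\|_p\le C\sqrt p\,\big\||\nabla F|\big\|_p,\qquad p\ge2,$$
see [4]. We also use the following bound [9]. If two Gaussian vectors of length $J$ have equal means, and the variances of their increments differ by at most $\Delta$, then
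$$\text{their expected minima differ by at most }\sqrt{\Delta\log J}. \tag{3}$$

### 2.2 Variance and bias

This subsection explains (2) informally. Moving a level line of $f$ outward by $h(x)$ changes the energy in (P1) by about
$$\int\left(\tfrac\lambda2h'^2+\tfrac12|\nabla f|h^2-\lambda\kappa h\right)dx-(\text{noise in the swept region}).$$
The linear term shifts the line and causes a bias $\lambda\kappa$. The other terms describe a string in a random potential. Its energy receives a contribution from every scale between one pixel and the typical size of $h$. The mean of $h^2$ is a derivative of the energy with respect to the coefficient of $h^2$. It therefore measures the contribution of the largest scale alone.

## 3 The contribution of one level line

Let $\Xi$ be white noise on the $(x,z)$-plane. A *kernel* is a bounded probability density $k$ on $[-1,1]$, with distribution function $\Phi$. In Sections 3 and 4, constants depend on kernels only through a common upper bound. For a path $h\in H^1(I)$ on an interval of length $\ell\ge1/2$, put
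$$W(h)=\int_{I\times\mathbb R}[\Phi(h(x)-z)-1_{z<0}]\,d\Xi,\qquad H(h)=\tfrac12\int_Ih'^2-W(h).$$
The variance of $W(h)-W(g)$ is $\int_I\Gamma(h-g)$, where
$$\Gamma(v)=\int[\Phi(v-z)-\Phi(-z)]^2dz\le\min(|v|,Cv^2).$$

By Dudley's bound and concentration, $W$ is continuous for the uniform norm on balls of $H^1$, and $\sup_h|W(h)|/(1+\|h\|_{H^1})$ is subgaussian. Hence the minimum $M_I(a,b)$ of $H$ over paths with end values $a,b$ is attained. It is concave in the noise, so it is almost surely differentiable in a countable dense set of directions. The minimizer for fixed $a,b$ is therefore almost surely unique. We write $m(\ell)=\mathrm EM_I(0,0)$.

There are two symmetries. *Dilating* both axes by $c\le1$ multiplies $H$ by $c$ in law, and replaces $k$ by $k(\cdot/c)/c$. *Shearing* by a deterministic path $s$ gives
$$W(s+h)=W^s(h)+\Xi(s).$$
Here $W^s$ is built from the sheared noise, which is again white. The term $\Xi(s)$ is the noise in the signed region under $s$; it has variance $\int|s|$ and does not depend on the kernel. Taking for $s$ the chord from $a$ to $b$, we get
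$$M_I(a,b)=\frac{(b-a)^2}{2\ell}-\Xi(s)+m(\ell)+Z_I(a,b), \tag{4}$$
where $Z_I$ is centered and stationary in $(a,b)$, jointly for all kernels.

A *cell* is a square of side $\ell$ in the $(a,b)$-plane. A path is *$\Lambda$-minimal* on $I$ if, given its end values, it minimizes $H(h)+\int_IP(x,h(x))\,dx$ for some potential with $|\partial_zP|\le\Lambda/\ell$. The first two lemmas adapt arguments of [10, 11, 17].

**Lemma 1** *We have $\|Z_I(0,0)\|_p\le Cp^{2/3}\ell$. For each cell and each $\Lambda$ there is a process $X(x)$, depending on the noise over $I$, with $\|X(x)\|_p\le C(p^{1/3}+\Lambda)$, such that every $\Lambda$-minimal path with ends in the cell lies within $\ell X(x)$ of its chord.*

**Proof:** Let $\gamma$ be the minimizer with zero ends, and $\mu=\sup_x\|\gamma(x)\|_p/\ell<\infty$. The squared gradient of $Z_I(0,0)$ is at most $\int(|\gamma|+2)$. Thus $\|Z_I(0,0)\|_p\le C\ell\sqrt{p(1+\mu)}$.

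Let $s$ be the tent function with $\int h's'=\beta h(x)$ for all $h\in H^1_0(I)$. By shearing, the minimum of $H(h)-\beta h(x)$ equals $M_I^s(0,0)-\frac12\int s'^2-\Xi(s)$. Testing with $\gamma$ gives
$$\beta\gamma(x)\le Z_I(0,0)-Z_I^s(0,0)+\beta^2\ell+\Xi(s).$$
With $\beta=\pm p^{1/3}$ we obtain $\mu\le Cp^{1/3}+Cp^{1/6}\sqrt\mu$. So $\mu\le Cp^{1/3}$.

Now let $h$ be $\Lambda$-minimal. Let $g$ be the minimizer for the potential $-\Lambda z/\ell$, with ends at the upper corner of the cell. Since $H(h\vee g)+H(h\wedge g)=H(h)+H(g)$, the path $h\vee g$ solves the same problem as $g$. By uniqueness, $h\le g$. By shearing, $g$ is its chord, plus a parabola of height $\Lambda\ell/8$, plus a copy of $\gamma$. The lower bound is symmetric. □

A minimizer selects favorable parts of the noise. The next lemma limits this effect.

**Lemma 2** *Divide $[0,J\ell]$ into $J$ intervals of length $\ell$. Let $\gamma$ be a random path with zero ends that is $1$-minimal on each union of two adjacent intervals, and put $j_i=\lfloor\gamma(i\ell)/\ell\rfloor$. Suppose that $Y_i(j,j')\ge0$ depends on the noise over interval $i$, and that $\mathrm Ee^{Y_i(j,j')}\le2$. Then*
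$$\mathrm E\sum_iY_i(j_{i-1},j_i)\le CJ.$$

**Proof:** The sequence $(j_i)$ is determined by its second differences $\Delta_i$. For a prescribed sequence to occur we need $|\Delta_i|\le4X_i+2$, where $X_i$ is the midpoint variable of Lemma 1 for a double interval. The $X_i$ of equal parity are independent. By Cauchy–Schwarz, the sequence has probability at most $\prod_iCe^{-|\Delta_i|}$. The square roots of these probabilities sum to at most $C^J$. A second use of Cauchy–Schwarz gives $\mathrm E\exp(\frac12\sum Y_i)\le C^J$, and Jensen's inequality concludes. □

In particular, events of probability at most $q$ in each cell occur along $\gamma$ with mean frequency at most $C/\log(1/q)$.

Given two kernels $k_0,k_1$, a superscript $t\in[0,1]$ refers to $k_t=(1-t)k_0+tk_1$. Then $H^t=H^0-tS_I$, where
$$S_I(h)=\int_{I\times\mathbb R}(\Phi_1-\Phi_0)(h(x)-z)\,d\Xi .$$

**Lemma 3** *Divide $[0,T]$ into equal intervals $I_i$ of length in $[1/2,1]$. The minimizer $\gamma^t$ of $H^t$ with zero ends satisfies*
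$$\mathrm E\sum_iS_{I_i}(\gamma^t)^2\le CT. \tag{5}$$
*Moreover, for all $\ell,\ell'\ge1/2$,*
$$|m(\ell)/\ell-m(\ell')/\ell'|\le C(1+|\log(\ell/\ell')|). \tag{6}$$

**Proof:** Shear a cell of $I_i$ to the origin. Comparison with the chord bounds the $H^1$ norms of all minimizers with ends in this cell by one subgaussian variable. The process $S_{I_i}$ has bounded variance, and its mean supremum on a ball of radius $\rho$ is at most $C(1+\rho)$. A union bound over integer radii shows that $\sup_h(|S_{I_i}(h)|-C\|h\|_{H^1})_+$ is subgaussian. So the supremum of $|S_{I_i}|$ over those minimizers is subgaussian, and Lemma 2 gives (5).

It follows that $|m^0(T)-m^1(T)|\le CT$. Taking for $k_1$ a dilation of $k_0$ proves (6) for $1/2\le\ell/\ell'\le2$. Iteration gives the general case. □

**Lemma 4** *For $\ell\ge2$, the supremum of $|Z_I|$ over a cell has $L^p$ norm at most $Cp^{2/3}\ell$.*

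**Proof:** Take $I=[0,\ell]$ and the cell $[0,\ell]^2$. By (4) and Dudley's bound, it suffices to estimate $M_I-m(\ell)$.

Connect $(\ell/2,0)$ to $(0,a)$ through the points $(x_i,x_i\lfloor a/x_i\rfloor)$, where $x_i=2^{-i}\ell$ and $i\ge2$, until $x_i<1$. Use minimizers for these links, and a straight segment for the last one. The link of length $r=2^{-i}\ell$ has bounded slope and $O(2^i)$ possible positions. By (4) and Lemma 1, its largest possible energy exceeds $m(r)$ by a variable of $L^p$ norm at most $C(p+i)^{2/3}\sqrt{r\ell}$. The last segment contributes at most $C\sqrt{\ell(p+\log\ell)}$. Do the same towards $(\ell,b)$. Summing and using (6) gives the upper bound, uniformly in the cell.

The lower bound follows from this upper bound, (6), and
$$M_I(a,b)\ge M_{[-\ell,2\ell]}(0,0)-M_{[-\ell,0]}(0,a)-M_{[\ell,2\ell]}(b,0).\qquad\square$$

**Lemma 5** *For all $J,\delta>0$ there is $\rho>0$ with the following property. For large $\ell$, with probability at least $1-\delta$, the minimum $M_I$ changes by at most $\delta\ell$ whenever end values in $[-J\ell,J\ell]$ move by at most $\rho\ell$.*

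**Proof:** It suffices to move the left end. Write
$$M_I(a,b)=\min_z\,[M_{[0,r]}(a,z)+M_{[r,\ell]}(z,b)].$$
By Lemma 1, with probability $1-\delta/4$ all optimal $z$ lie in $[-J'\ell,J'\ell]$, where $J'$ does not depend on $r$. This range of $(a,z)$ meets $O((\ell/r)^2)$ cells of side $r$. By (4) and Lemma 4, the supremum over this range of
$$|M_{[0,r]}(a,z)-m(r)-(z-a)^2/2r|$$
has $L^8$ norm $O((\ell/r)^{1/4}\sqrt{r\ell})=O((r/\ell)^{1/4}\ell)$. First choose $r/\ell$ small. The parabola changes by $O(\rho\ell^2/r)$, so it remains to choose $\rho$ small. □

## 4 The asymptotic behavior for straight level lines

### 4.1 Motivation

By dilation, adding a scale at the top is the same as narrowing the kernel. We thus want to show that a change of kernel changes the energy by a constant per unit length, whatever happens at large scales. By Lemma 2, it is enough to find one scale where this change is nearly deterministic.

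At a scale where it is not, a perturbation of the noise of bounded norm steers the minimizer through two nearby stretches with different values of $S$. By (5), this can happen at only boundedly many scales. Steering a minimizer by modifying its environment is an idea from first passage percolation [3], used with Cameron–Martin shifts in [13].

### 4.2 The string forgets its kernel

**Lemma 6** *For every $\delta_0>0$ there is $\ell_1$ such that, for any two kernels, some $\ell\in[2,\ell_1]$ satisfies*
$$\mathrm Ee^{Y/\delta_0}\le2,\qquad Y=\sup_{\text{cell}}|Z_I^0-Z_I^1|/\ell .$$

**Proof:** By Lemma 4, $\mathrm Ee^{2Y/\delta_0}$ is bounded, so it suffices to make $Y$ small in probability. By Lemma 5 and stationarity, it suffices to do this at one point of the cell, for some large $\ell$. Put $Q=(M_I^0-M_I^1)(0,0)/\ell$ and fix $\delta>0$. Call a power of two $\ell$ *bad* if $\mathrm E|Q-\mathrm EQ|>4\delta$. We show that the number of bad scales is bounded in terms of $\delta$.

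*Step 1: choice of a kernel.* Let $1/\tau$ be an integer, and put $D_I^t=(M_I^t-M_I^{t+\tau})/(\tau\ell)$. Any minimizer $h$ of $H^t$ on $I$, with ends $a,b$, satisfies
$$D_I^{t-\tau}(a,b)\le S_I(h)/\ell\le D_I^t(a,b). \tag{7}$$
With (5), this gives $\mathrm E|D_I^t(0,0)|\le C$, independently of $\tau$.

Let $\ell$ be bad, and let $Q'$ be the copy of $Q$ on a disjoint interval $I'$. Then $\mathrm E(Q-Q')_+>2\delta$. Also, at zero end values,
$$\tau\sum_{t=\tau,2\tau,\dots,1-\tau}(D_I^{t-\tau}-D_{I'}^t)=Q-Q'-\tau D_I^{1-\tau}+\tau D_{I'}^0 .$$
Fix $\tau$ small in terms of $\delta$. Then one of these $t$ satisfies
$$\mathrm E\big(D_I^{t-\tau}(0,0)-D_{I'}^t(0,0)\big)_+\ge\delta. \tag{8}$$
It remains to bound, for fixed $t$, the number of scales satisfying (8). From now on we use the kernel $k_t$.

*Step 2: a likely event.* In the block $[0,8\ell]$, take $I=[2\ell,3\ell]$ and $I'=[4\ell,5\ell]$. The four adjacent intervals of length $r\le\ell/4$ are called *gates*. Shear a given cell of the block to $[0,8\ell]^2$, and consider the heights $v=\ell,2\ell,\dots,J\ell$. We require four properties.

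* (a) For one of these $v$, we have $D_I^{t-\tau}-D_{I'}^t\ge\delta/4$ whenever all four end values are within $\rho\ell$ of $v$.
* (b) For each $v$ and all end values in the cell, prescribing height $v$ at both ends of each gate raises the minimal energy of the block by at most $A\ell$.
* (c) Put $\rho'=\rho/1000$ and $\Lambda=A/\rho'$. For each $v$, every $\Lambda$-minimal path on a gate, with arbitrary ends $a,b$, has mean distance at most $\rho'(\ell+|a-v|+|b-v|)$ from its chord.
* (d) Let $P_v(x,z)=-(\Lambda/r)(\ell-|z-v|)_+$ over the gates, and $P_v=0$ elsewhere. With $g_v=-\partial_zP_v$, we have $|\int g_v\,d\Xi|\le A'$ for each $v$.

Given $q>0$, we choose $J$, $\rho\le1/100$, $A$, $r/\ell$ and $A'$, in this order and independently of $\ell$. The aim is that (a)–(d) hold with probability $1-q$ for large $\ell$.

For (a), average $(D_I^{t-\tau}(v,v)-D_{I'}^t(v,v))_+$ over $v$. By (8), the mean is at least $\delta$. The gradient of one term at $(x,z)$ is bounded by $1/(\tau\ell)$. It vanishes unless $|z-v|\le1+|\gamma(x)-v|$ for one of the minimizers $\gamma$ involved. By Lemma 1, its root mean square is at most $Ce^{-|z-v|/\ell}/(\tau\ell)$. The Poincaré inequality now bounds the variance of the average by $C/(\tau^2J)$. For large $J$, some term is therefore at least $\delta/2$ with probability $1-q/8$. Lemma 5 supplies $\rho$.

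Property (b) follows from (4), (6) and Lemma 4. The constant $A$ does not depend on $r$, because $r\log(\ell/r)\le\ell$.

For (c), apply Lemma 1 with $p=4$ to all cells of side $r$. The probability of failure is at most
$$CJ\left(\frac{1+\Lambda}{\rho'}\right)^4\sum_{j,j'\in\mathbb Z}(\ell/r+|j|+|j'|)^{-4},$$
which tends to zero with $r/\ell$. Finally, $\|g_v\|_2^2=8\Lambda^2\ell/r$ does not depend on $\ell$, and this gives (d).

*Step 3: steering.* Let $\gamma$ be the minimizer with zero ends on $[0,T]$, where $T\ge8\ell$ is a power of two. Divide $[0,T]$ into blocks. By Lemma 2 we can fix $q$ so that, on average over the blocks, (a)–(d) hold in the cell of $\gamma$ with probability at least $1/2$.

Consider such a block and the height $v$ from (a). Add $g_v$ to the noise. Up to a constant, this adds the potential $k_t*P_v$ to $H$, and $|k_t*P_v-P_v|\le\Lambda/r$. Let $\tilde\gamma$ be the new minimizer, and put
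$$d(h)=\frac1r\int_{\text{gates}}\min(\ell,|h-v|).$$
Compare $\tilde\gamma$ with the path obtained from $\gamma$ as in (b). By (c), that path has $d\le4\rho'\ell$. Since $H(\tilde\gamma)\ge H(\gamma)$, we get
$$d(\tilde\gamma)\le A\ell/\Lambda+4\rho'\ell+8\le6\rho'\ell .$$
Thus $|\tilde\gamma-v|\le12\rho'\ell$ on at least half of each gate.

On a gate, $\tilde\gamma$ is $\Lambda$-minimal for the original noise. Let $a,b$ be its ends there, and $e=|a-v|+|b-v|$. The integral of $|\text{chord}-v|$ over any subset of measure $r/2$ is at least $er/32$. So (c) gives
$$e/32\le12\rho'\ell+\rho'(\ell+e),$$
and hence $e\le\rho\ell$. The noise over $I$ and $I'$ is unchanged. By (a) and (7),
$$S_I(\tilde\gamma)-S_{I'}(\tilde\gamma)\ge\delta\ell/4. \tag{9}$$

*Step 4: counting.* For a fixed cell and height, the shift $g_v$ is deterministic. By (d) and the Cameron–Martin formula, it reduces the probability of the event considered in Step 3 by at most a constant factor. The new minimizer determines the line $z=v$, because it passes within $\rho\ell$ of that line at the ends of $I$ and $I'$. Each line comes from at most $J$ pairs of a cell and a height.

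Summing over these pairs shows that $\gamma$ itself satisfies (9) on an expected fraction at least $c$ of the blocks. Here $c>0$ depends on $\delta$, but not on $\ell$ or $T$.

Let $s$ be the step function that equals $S_{I_i}(\gamma)$ on each unit interval $I_i$. Let $s_\ell$ be its average over dyadic intervals of length $\ell$. We have shown that $\mathrm E\|s_\ell-s_{8\ell}\|_2^2\ge c'T$ for every large $\ell$ satisfying (8). But orthogonality and (5) give
$$\sum_\ell\mathrm E\|s_\ell-s_{8\ell}\|_2^2\le3\,\mathrm E\|s\|_2^2\le CT.$$
The number of such scales is therefore bounded. □

### 4.3 The asymptotic behavior

For $T,w\ge2$, define
$$\psi(w,T)=\frac1T\,\mathrm E\min_{h\in H_0^1(0,T)}\left[H(h)+\int\frac{h^2}{2w^2}\right],\qquad\Psi(w)=\psi(w,w^2).$$
Comparison with $h=0$ shows that the minimizer satisfies
$$\int\left(\frac{\gamma'^2}4+\frac{\gamma^2}{2w^2}\right)\le\mathcal S_T:=\sup_{h\in H^1_0}\left[W(h)-W(0)-\int\frac{h'^2}4\right]. \tag{10}$$
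Rescaling $z$ by $2^{2/3}$ and using Lemma 1 and (6), we get $\|\mathcal S_T\|_p\le C_pT\log T$. In particular, $-C\log T\le\psi\le0$.

**Lemma 7** *For $4w\le T\le T'$, we have $|\psi(w,T)-\psi(w,T')|\le C(w/T)\log T'$.*

**Proof:** Take any random path on an interval of length $T-2w$, with ends $a,b$. Extend it to zero by two straight links of length $w$, in fresh noise. The noise on the links has mean zero. Hence the mean energy of the original path, including the potential, is at least
$$T\psi(w,T)-\mathrm E(a^2+b^2)/w. \tag{11}$$

Cut the minimizer on $[0,T']$ at points $x_i$ spaced $T-2w$ apart. By (10), some offset gives $\sum_i\mathrm E\gamma(x_i)^2\le Cw^2(T'/T)\log T'$. Apply (11) to all pieces, including the two incomplete ones. This yields
$$\psi(w,T')\ge\psi(w,T)-C(w/T+T/T')\log T'.$$
Concatenating minimizers gives the opposite inequality with the same error. To remove the term $T/T'$, compare both $T$ and $T'$ with $T'^2$. □

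**Theorem 1** *The limit*
$$\alpha=\lim_{T\to\infty}\frac{-m(T)}{T\log T} \tag{12}$$
*exists, lies in $(0,\infty)$, and does not depend on the kernel. For every $c>0$,*
$$\Psi(w)-\Psi(cw)\to\alpha\log c\qquad(w\to\infty), \tag{13}$$
*uniformly over kernels with a common bound.*

**Proof:** We first show that $\Psi^0(w)-\Psi^1(w)$ converges for any two kernels. Take $\ell$ from Lemma 6, and let $T$ be the multiple of $\ell$ nearest to $w^2$. Continue the potential $z^2/2w^2$ linearly beyond $|z|=Cw^{7/4}$. Inequality (10) also holds with this potential. If $\mathcal S_T\le w^{5/2}$, it keeps the minimizer in the quadratic range, since $\sup h^2\le2\|h\|_2\|h'\|_2$. So the mean minimum changes by $o(1)$.

The new potential has slope $O(w^{-1/4})$, and Lemma 2 applies for large $w$. Cut the minimizer for $k_0$ into pieces of length $\ell$. Replace each piece by a minimizer of $H^1$ with the same ends. By Lemmas 1 and 2, the mean potential changes by at most $CT\ell w^{-1/4}$. By (4) and Lemmas 2 and 6,
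$$\psi^1(w,T)\le\psi^0(w,T)+\frac{m^1(\ell)-m^0(\ell)}\ell+C\delta_0+o(1).$$
Exchange the kernels and use Lemma 7. Since $\delta_0$ is arbitrary, $\Psi^0-\Psi^1$ is Cauchy as $w\to\infty$, uniformly in the kernels.

Taking for $k_1$ a dilation of $k_0$ shows that the left side of (13) converges uniformly. The limit is additive in $\log c$, and it is monotone by Lemma 7. So it equals $\alpha\log c$ for some $\alpha\ge0$. Summing increments gives $\Psi(w)/\log w\to-\alpha$, and thus $\alpha$ is the same for all kernels.

When $T$ is a multiple of $w$, concatenation and Lemma 1 give
$$m(T)/T\le\psi(w,T)\le m(w)/w+C.$$
Taking $T\approx w^{1+\delta}$ with $\delta$ small proves (12).

It remains to show that $\alpha>0$. Put $F(v)=M_{[0,\ell]}(0,v)+M_{[\ell,2\ell]}(v,0)$ and $D=F(0)-F(v)$, with $0<v<\ell/2$. Then $\mathrm ED=-v^2/\ell$ and $\|D\|_2\le C\ell$. Let $G$ be the noise in $[0,2\ell]\times[-J\ell,J\ell]$, normalized to unit variance, where $J$ is a large constant. In law, the minimizer for $F(v)$ is that for $F(0)$ plus a tent of height $v$. Gaussian integration by parts and Lemma 1 therefore give $\mathrm E(DG)\ge cv$. Truncating $G$ at $C\sqrt{\log(\ell/v)}$, we find
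$$\mathrm E|D-\mathrm ED|\ge cv/\sqrt{\log(\ell/v)}.$$
For a small fixed ratio $v/\ell$, this implies $\mathrm ED_+\ge c\ell$. Hence $m(2\ell)\le2m(\ell)-c\ell$, and $\alpha>0$. □

## 5 Beyond straight level lines

Assumption A holds throughout this section. In the proofs we divide $y$, $f$ and $\lambda$ by $\sigma$, so that $\sigma=1$. Until Section 5.4 we fix $\delta\in(0,1/4)$ and assume $N^{-1/2+\delta}\le\lambda\le N^{-1/4}$, up to constant factors. We put
$$\varepsilon=\frac1n,\quad L=\log n,\quad B=\sqrt\varepsilon L^2,\quad\theta=\left(\frac\varepsilon\lambda\right)^{2/3},\quad V=\lambda\theta^2 .$$
An event is *overwhelming* if its complement has probability $O(n^{-p})$ for every $p$. All variables below have polynomially bounded moments, so such complements are negligible.

With overwhelming probability, $|\eta|\le L$ and
$$\Big|\int_A\eta\Big|\le K\operatorname{Per}(A)\quad\text{for all }A\subset\Omega,\qquad K=C\varepsilon L^2, \tag{14}$$
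where the perimeter is taken in $\mathbb R^2$. Indeed, extend $\eta$ by zero to a dyadic array of pixels. Its Haar coefficients are at most $\varepsilon L$. On each of the $O(L)$ levels, those of $1_A$ have absolute sum at most $C\operatorname{Per}(A)$. Note also that $y-\eta=f+O(\varepsilon)$ on $U$.

### 5.1 Where are the level lines of the output?

Near a level line $\{f=t\}$, let $x$ be arc length and $z_0$ the signed distance in the direction $-\nu$. We use the coordinates $x$ and $z=z_0-\kappa z_0^2/2$, in which the area element is exactly $dx\,dz$.

**Lemma 8** *On the event above, and on a neighborhood of $\operatorname{supp}\varphi$, we have $|u_\lambda-f|\le B$ for large $n$. Near $\{f=t\}$, the set $A_t$ has the form $\{z<h(x)\}$, with $|h|\le CB$ and $|h'|\le n^{-\delta/2}$.*

**Proof:** Write $A=A_t$. Let $D_r$ be the disc of radius $r$ about a point of $\bar A$, and $a(r)=|A\cap D_r|$. Comparing $A$ with $A\setminus D_r$, and using $K\le\lambda/2$, gives
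$$\frac\lambda2\operatorname{Per}(A\cap D_r)+\int_{A\cap D_r}(t-y+\eta)\le2\lambda a'(r). \tag{15}$$
Suppose that $t-f=e\ge C\varepsilon$ at the center. For $r\le c\min(e,1)$ the integrand is at least $e/2$. The isoperimetric inequality then gives $a(r)\ge r^2/6$, and (15) gives $er\le C\lambda$. Thus $u_\lambda-f\le C\sqrt\lambda$ on $U$.

To improve this, let $F=f+C\sqrt\lambda\,\chi$. Here $\chi\ge0$ is smooth, zero near $\operatorname{supp}\varphi$, and one near $\partial U$. For $e\ge0$, the set $E_e=A\cap U\cap\{F<t-e\}$ stays away from $\partial U$. Let $l_1$ and $l_2$ be the lengths of the parts of its boundary on $\{F=t-e\}$ and on $\partial A$. The divergence theorem for $\nabla F/|\nabla F|$ gives $l_1\le l_2+C|E_e|$. Comparing $A$ with $A\setminus E_e$ gives
$$\lambda(l_2-l_1)+(e-C\varepsilon)|E_e|\le K(l_1+l_2).$$
For almost every $e\ge C\lambda$, these inequalities and the coarea formula imply
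$$e|E_e|\le CKl_1\le-CK\frac d{de}|E_e|.$$
So $|E_{B/2}|\le\exp(-cL^2)$. A point of $A$ near $\operatorname{supp}\varphi$ with $t-f\ge B$ would force $|E_{B/2}|\ge cB^2$, by the bound on $a(r)$. Hence $u_\lambda-f\le B$. The other side is symmetric.

Put $\omega=(B^2/\lambda)^{1/3}$ and $r_0=B/\omega$, so that $r_0^2=\lambda\omega$. By (15), discs of radius $r\le2r_0$ centered on $\partial A$ contain perimeter $O(r)$. Take an arc of $\partial A$ of length $r\le r_0$, and close it by its chord. Subtract the winding number of this loop from $1_A$, and take the set where the result is at least one. This saves at least $r-|\text{chord}|$ in perimeter. It changes $A$ only in the convex hull of the arc, where $|f-t|\le CB$. Minimality and (14) give
$$r-|\text{chord}|\le C(Kr+Br^2)/\lambda\le C\omega^2r.$$

The chords of an arc and of its halves therefore make angles $O(\omega)$. After $O(L)$ halvings the length is below $\varepsilon^2$, and the curvature bound in (P1) aligns chord and tangent to within $O(\omega)$. The chord of an arc of length $r_0$ makes an angle $O(B/r_0+r_0)=O(\omega)$ with the level line. Thus $\partial A$ consists of graphs with slope $O(L\omega)\le n^{-\delta/2}$.

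Suppose there were $j\ge2$ graphs. Replace $A$ by $\{f>t\}$ in a box of length $r_0$ and height $O(B)$. This saves at least $cj\lambda r_0$ and costs $O((jK+B^2)r_0)$, which contradicts minimality. □

### 5.2 Intermediate results for the pixel noise

Fix $x_0$ near $\operatorname{supp}\varphi$, and take the arc of its level line with center $x_0$ and length $d=n^{-1/24}$. Let $\mathcal N(h)$ be the integral of $\eta$ over the signed region between $z=0$ and $z=h(x)$. Let $\mathcal P$ be the class of paths with end values $O(B)$ and $\int h'^2\le dn^{-\delta}$. Such paths satisfy $|h|\le d$. What follows also applies to subarcs of length at least $d/2$.

In *string units*, we measure $z$ in units of $\varepsilon$, $x$ in units of $\varepsilon/\theta$, and energy in units of $V\varepsilon/\theta$. The arc then has length $T=d\theta/\varepsilon$. As kernel we take the density of the projection on $\nu(x_0)$ of a uniform point in $[-\frac12,\frac12]^2$. It is bounded by $\sqrt2$.

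**Lemma 9** *In string units, for $h,g\in\mathcal P$, the variance of $\mathcal N(h)-\mathcal N(g)$ is at most $C\int(h-g)^2$. It differs from $\int\Gamma(h-g)$ by $O(T)$. The difference is $O(Tn^{-c})$ unless $\nu(x_0)$ lies in an exceptional set of measure $O(n^{-c})$.*

**Proof:** We use the original units. Let $v$ be the signed indicator of the region between the paths. The variance is $\sum_i(\int_{\text{pixel }i}v)^2$. A pixel spans at most $2\varepsilon$ in $x$, so this is at most $4\varepsilon\int(h-g)^2$. That is the first claim.

The variance also equals
$$\varepsilon^2\int|h-g|+\varepsilon^4\sum_iF_i,\qquad F_i=(\text{mean}_i\,v)^2-\text{mean}_i\,|v|.$$
Here $|F_i|\le1$, and $F_i=0$ unless pixel $i$ meets the boundary of the region. There are $O(d/\varepsilon)$ such pixels, and $\Gamma(s)-|s|$ is bounded. This proves the second claim, since $\varepsilon^3d$ corresponds to $T$.

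For the last claim, put $J=n^{\delta/20}$ and cut the arc into windows of length $J\varepsilon$. The windows with $\int(|h'|+|g'|)>\varepsilon/J$ account for at most $CJ^2n^{-\delta/2}d/\varepsilon\le Cd/(J\varepsilon)$ pixels. The two ends of the region account for $O(B/\varepsilon)$.

In every other window, both curves lie within $O(\varepsilon/J)$ of lines normal to $\nu(x_0)$, because $d\le J^{-2}$. Up to an error $O(1)$, the sum of the $F_i$ over the window is then the sum for these lines. Its terms are values of a Lipschitz function of $\nu(x_0)\cdot x_i/\varepsilon$, supported on two intervals of bounded length. The integral of this function is $\Gamma(s)-|s|+O(1/J)$, where $s=(h-g)/\varepsilon$.

Assume $|\nu_2|\ge|\nu_1|$, and sum first along pixel columns. What remains is a sum of a periodic Lipschitz function over $O(J)$ steps of the rotation by $\beta=\nu_1/\nu_2$. Dirichlet's theorem gives a reduced fraction $a/q$ with $q\le\sqrt J$ and $|\beta-a/q|\le1/(q\sqrt J)$. Any $q$ consecutive points are within $1/q$ of an equally spaced set. The sum therefore differs from its mean by $O(J/q+q)$. This is $O(J^{3/4})$ unless $q<J^{1/4}$, and those $\beta$ have measure $O(J^{-1/4})$. □

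**Lemma 10** *In string units, let $w$ be of order $\sqrt V/\varepsilon$, let $\bar h=O(B/\varepsilon)$ be constant, and let $\beta=1+O(n^{-c})$. Then*
$$\mathrm E\min_{h\in\mathcal P}\left[\beta\int_0^T\left(\frac{h'^2}2+\frac{(h-\bar h)^2}{2w^2}\right)-\mathcal N(h)\right]=T\Psi(w)+o(T).$$
*The same holds for paths on $[w,T-w]$ with both ends equal to $\bar h$. For exceptional directions the error is $O(TL)$.*

**Proof:** We first replace $\mathcal N$ by $W$. The range of $\lambda$ gives
$$w\ge cn^{1/3},\qquad\frac wT\le n^{-c},\qquad\frac{(B/\varepsilon)^2}{wT}\le\frac{CL^4\lambda^{5/6}}{\varepsilon^{1/3}d}\le n^{-c}. \tag{16}$$
Shear $\bar h$ to zero. The lower bound follows from (11), (16) and Lemma 7. For the upper bound, (10) shows that the minimizer with both ends at $\bar h$ lies in $\mathcal P$ with overwhelming probability. Inequality (10) also shows that a factor $\beta\in[3/4,5/4]$ changes the answer by $O(|\beta-1|TL)$.

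Let $h_\rho$ be the polygonal interpolant of $h$ with step $\rho\in[1/n,1]$, its heights rounded to multiples of $n^{-10}$. The logarithm of the number of such polygons is $O(TL/\rho)$. On one step, a path differs from its chord by at most $\rho\|h'\|_2$ in $L^2$. Apply Dudley's bound on each step, and take a union bound over steps, rounded end values and dyadic values of $\|h'\|_2$. With overwhelming probability, both $X=\mathcal N$ and $X=W$ satisfy, for all $h\in\mathcal P$,
$$|X(h)-X(h_\rho)|\le1+C\rho L\sum_{\text{steps}}\|h'\|_{L^2(\text{step})}\le\sqrt\rho\int h'^2+C\sqrt\rho\,L^2T .$$

So we may replace $X(h)$ by $X(h_\rho)$, at the price of changing $\beta$ by $2\sqrt\rho$ and adding $O(\sqrt\rho L^2T)$. The problem then becomes the minimum of a finite Gaussian vector, with the same mean vector for $\mathcal N$ and $W$. Let $\Delta$ be the variance difference in Lemma 9. By (3), the total error is
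$$O\big(\sqrt\rho\,L^2T+\sqrt{\Delta TL/\rho}\big).$$
If $\Delta=O(Tn^{-c})$, take $\rho\approx n^{-c/2}$.

For exceptional directions, both minima are $O(TL)$. To see this, run the same argument with $\sqrt L$ in place of $L$ in the union bound. With a large constant it then fails with probability $O(n^{-100})$, which is still negligible. The error becomes $O(\sqrt\rho LT+T\sqrt{L/\rho})$, and a small constant $\rho$ gives the claim. □

### 5.3 The risk in the smooth parts of an image

**Theorem 2** *Under Assumption A, for every $\delta\in(0,1/4)$ and uniformly for $N^{-1/2+\delta}\le\lambda\le N^{-1/4}$,*
$$\mathrm ER(\lambda)\sim\lambda^2\int\varphi\kappa^2+\alpha\left(\frac{\sigma^4}{N^2\lambda}\right)^{1/3}\int\varphi|\nabla f|$$
*as $N\to\infty$, provided that $\int\varphi\kappa^2>0$. Here $\alpha$ is the constant (12).*

**Proof:** Take the arc of Section 5.2, and write $G=|\nabla f(x_0)|$ and $\kappa_0=\kappa(x_0)$. In the original units, for $s\in[1/2,2]$, put
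$$Q_s(h)=\int\left(\frac\lambda2h'^2+\frac{sG}2h^2-\lambda\kappa_0h\right)dx.$$
Let $\mathcal E(h)$ be the energy in (P1) over this arc, relative to $h=0$. Expand the length element, and use $t-f=|\nabla f|z+O(z^2)$. For $|h|\le d$ this gives
$$\mathcal E(h)\le Q_1(h)-\mathcal N(h)+n^{-c}\int(\lambda h'^2+h^2+\lambda^2+V). \tag{17}$$
The sampling error $O(\varepsilon|h|)$ is included, because $\varepsilon^2\le n^{-2c}V$. If also $|h'|\le n^{-\delta/2}$, the opposite inequality holds with the last term subtracted.

Completing the square in $Q_s$ gives the functional of Lemma 10, with center $\lambda\kappa_0/(sG)$ and $w_s^2=V/(sG\varepsilon^2)$. The last term of (17) is absorbed by the factor $\beta$ and an error $o(d(\lambda^2+V))$. For nonexceptional directions, the mean minima in Lemma 10 are therefore $d\,e(s)+o(d(\lambda^2+V))$, where
$$e(s)=-\frac{\lambda^2\kappa_0^2}{2sG}+V\Psi(w_s).$$

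Now let $h$ be the graph from Lemma 8. It lies in $\mathcal P$ and minimizes $\mathcal E$ given its ends. Compare it with the minimizer on $[w_1,T-w_1]$ from Lemma 10, joined to those ends by straight links. In string units, the links have deterministic cost $O((B/\varepsilon)^2/w_1)$. Their noise has mean supremum $O(\sqrt{w_1B/\varepsilon})$. Both are $o(T)$ by (16). Hence
$$\mathrm E\,\mathcal E(h)\le d\,e(1)+o(d(\lambda^2+V)).$$
On the other hand, the reverse of (17) and Lemma 10 give
$$\mathrm E\,\mathcal E(h)+(s-1)\frac G2\,\mathrm E\int h^2\ge d\,e(s)-o(d(\lambda^2+V)).$$
Subtracting and applying Theorem 1, we obtain
$$(s-1)\frac Gd\,\mathrm E\int h^2\ge\frac{\lambda^2\kappa_0^2}G\left(1-\frac1s\right)+\alpha V\log s-o(\lambda^2+V).$$
Let first $n\to\infty$, and then $s\to1$ from each side. Uniformly over nonexceptional $x_0$,
$$\frac{G^2}d\,\mathrm E\int h^2=\lambda^2\kappa_0^2+\alpha VG+o(\lambda^2+V). \tag{18}$$
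At exceptional points, the same argument with $s=1/2$ bounds the left side by $CL(\lambda^2+V)$. These points have area $O(n^{-c})$ by Assumption A, so they are negligible.

Finally, the layer cake formula gives
$$R(\lambda)=2\int dt\int_{A_t\triangle\{f>t\}}\varphi\,|f-t| .$$
By Lemma 8 and the coarea formula, this is $\int(\varphi|\nabla f|^2+o(1))h^2$ over a neighborhood of $\operatorname{supp}\varphi$. Here $h$ is the displacement of the level line through the point. Since $\varphi$ and $\nabla f$ are continuous, we may replace $h^2$ by its average over the arc centered at that point. Integrating (18) proves the theorem. □

### 5.4 Which parameters are too large or too small?

**Lemma 11** *If $\int\varphi\kappa^2>0$ and $N$ is large, then $\mathrm ER(\lambda)\ge cN^{-5/9}$ for every $\lambda>0$ outside $[N^{-19/40},N^{-1/4}]$.*

**Proof:** Take a disc $D$ on which $\varphi$ and $|\kappa|$ are bounded below. Write $u=u_\lambda$ and $v=u-f$.

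*Large $\lambda$.* Assume (14), and let $\rho=\|v\|_{L^2(D)}$. For a cutoff $\chi$ in $D$, property (P2) gives
$$\int\chi\,\zeta\cdot\nabla f=\int\chi|Du|+\int v\,\zeta\cdot\nabla\chi+\frac1\lambda\int\chi v(u-y).$$
By (14) and the coarea formula, the last term is at least $-o(1)(1+\rho+\int\chi|Du|)$. Testing $Du$ against $\chi\nu$ gives $\int\chi|Du|\ge\int\chi|\nabla f|-C\rho$. Since $|\zeta-\nu|^2\le2(1-\zeta\cdot\nu)$, we conclude that
$$\int\chi|\zeta-\nu|^2\le C\rho+o(1).$$
Now test $u-y=\lambda\operatorname{div}\zeta$ against a cutoff $\chi_1$ supported in $\{\chi=1\}$:
$$\int\chi_1v=O(K)+\lambda\left(\int\chi_1\kappa+O\big(\sqrt{\rho+o(1)}\big)\right).$$
Thus $\rho\ge c\min(\lambda,1)\ge cN^{-1/4}$.

*Small $\lambda$.* We perturb the noise, in the spirit of [1]. Let now $\rho^2=\mathrm E\int_Dv^2$, and put $a=\varepsilon^{4/9}$ and $b=\varepsilon^{5/9}$. Take cutoffs $\chi_i$ in disjoint squares of side $a$ in $D$, with $|\nabla\chi_i|\le C/a$ and $\sum_i\int\chi_i\ge c$. With $\beta(t)=(1-|t|)_+$, put $g_{ij}=\chi_i\,\beta(f/b-j)$. There are $O(1/ab)$ nonzero $g_{ij}$, each supported on pixels of total area $O(ab)$. Let $\Pi$ project on the span of their pixel averages. Since $ab=\varepsilon$,
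$$\mathrm E\|\Pi\eta\|_2^2\le C\varepsilon,\qquad\mathrm E\sum_{i,j}\Big|\int\eta g_{ij}\Big|\ge c\sqrt\varepsilon .$$

The noise $\eta-2\Pi\eta$ has the same law as $\eta$. Let $u',\zeta'$ belong to it, and put
$$F_i(t)=\frac b2\sum_j\operatorname{sign}\Big(\int\eta g_{ij}\Big)\beta(t/b-j).$$
This function is $1$-Lipschitz. Apply (P2) to $u-F_i(u)$ and to $u'$. We get
$$\int(F_i(u)-u+u')\operatorname{div}\big(\chi_i(\zeta'-\zeta)\big)\le0 .$$
Here $\lambda\operatorname{div}(\zeta'-\zeta)=2\Pi\eta+u'-u$, and the first factor is $F_i(f)+O(|u-f|+|u'-f|)$. Sum over $i$, take expectations, and use Cauchy–Schwarz:
$$b\sqrt\varepsilon\le C\rho\sqrt\varepsilon+C(b+\rho)(\rho+\lambda/a).$$
For $\lambda\le C\varepsilon^{19/20}$, both $b$ and $\lambda/a$ are $o(\sqrt\varepsilon)$. Hence $\rho^2\ge cb^2=cN^{-5/9}$. □

The expression in Theorem 2 has a minimum of order $N^{-4/7}=o(N^{-5/9})$. By Lemma 11, the minimum risk parameter therefore lies in the range of that theorem. Minimizing the expression gives our main result.

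**Theorem 3** *Let Assumption A hold, with $\int\varphi\kappa^2>0$. If $\lambda^*$ minimizes $\mathrm ER(\lambda)$ over $\lambda>0$, then for $N\to\infty$:*
$$\lambda^*\sim\left(\frac{\alpha\int\varphi|\nabla f|}{6\int\varphi\kappa^2}\right)^{3/7}\left(\frac{\sigma^2}N\right)^{2/7},\qquad\mathrm ER(\lambda^*)\sim7\lambda^{*2}\int\varphi\kappa^2 .$$

### 5.5 Comparison with the universal threshold

Replacing the total variation in (1) by the $\ell_1$ norm of orthonormal wavelet coefficients gives soft thresholding at the value $\lambda\sqrt N$, see [6]. On this scale, the parameter of Theorem 3 grows like $N^{3/14}$, far above $\sigma\sqrt{2\log N}$.

The difference has a simple explanation. Once a wavelet threshold exceeds all noise coefficients, a further increase has almost no noise left to remove. A larger total variation parameter keeps stiffening the level lines, so each of them averages the noise over a longer distance. The variance term keeps falling like $\lambda^{-1/3}$, and the optimum is reached when it is six times the bias term.

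## 6 Conclusion

For a weight supported where the image is smooth, has no critical points and has curved level lines, we have found asymptotic equivalents for the minimum risk of total variation denoising and for the parameter that attains it. The image enters only through two integrals. The direction of the level lines relative to the pixel grid affects their energy at the smallest scale, but it leaves no trace in the constant $\alpha$.

The value of $\alpha$ is characterized by (12) but is not computed here. The results do not cover weights that include edges or critical points, or finite difference versions of the total variation.
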